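# A Complete Graphical Criterion for Adapting to Latent Subgroup Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when unsupervised domain adaptation is possible if source and target differ in the prevalence of finitely many latent subgroups. Existing results give sufficient conditions for particular causal graphs. We give a necessary and sufficient condition for every directed acyclic graph with the subgroup as a root, every set of variables recorded in the target, and every prediction task. It holds for generic non-parametric models with continuous observations and can be checked in polynomial time. Covariate shift, label shift, and adaptation via concepts and proxies are special cases. In the concept-and-proxy graph, the concept can be dropped but the proxy cannot. Of the seven edges that can be added to that graph, exactly one destroys adaptation, and it is the edge that proximal causal inference permits. We also determine exactly what further labelled or unlabeled domains contribute.

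## 1 Introduction

A model trained in one population is often deployed in another. Suppose that hospital $P$ records features, labels and several auxiliary measurements, while hospital $Q$ records only some of these, and no labels. Both serve the same unobserved patient subgroups $U$, in different proportions. Can the optimal predictor $q(Y\mid X)$ for hospital $Q$ be recovered?

Alabdulmohsin et al. [1] named this problem *latent subgroup shift* and solved it for one graph. There, $U$ affects every variable, a *concept* $C$ mediates the effect of $X$ on $Y$, and a *proxy* $W$ depends on $U$ alone. They asked whether both auxiliary variables are needed, whether edges can be added, and whether observing $C$ in the target would help. These are instances of a general question: given a graph and a list of what each hospital records, is adaptation possible?

It is not enough to decide whether the subgroups can be recovered. The target predictor can be identified when they cannot, and unlabeled target data can remove ambiguities that the source leaves open.

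**Contributions.** We give a complete graphical criterion for identifying $q(Y\mid X)$ (Theorem 1). Whenever it fails, we construct two arbitrarily close models that agree on all available data and disagree on the predictor. One ingredient decides when one marginal of a shifted Bayesian network determines another, which extends label shift inversion to arbitrary graphs (Lemma 3). We extend the criterion to any number of labelled and unlabeled domains (Theorem 2), and we answer the identification questions above (Corollary 1).

**Notation.** Let $[k]=\{1,\dots,k\}$. The entrywise product is $\circ$, and $\mathbf 1$ is the all-ones vector. For a function $g$ on $[0,1]^V$, its *marginal* $[g]_S$ is its integral over the variables outside $S$.

## 2 Related Work

**Model adaptation.** The classical identifying assumptions are covariate shift [2] and label shift [3]. Sparse joint shift [4] extends the latter. The work closest to ours is [1]. Tsai et al. [5] allow continuous $U$, with a proxy observed in the target and either target concepts or several source domains. Prashant et al. [6] use one source proxy under an overlap condition. Rahiminasab et al. [7] treat imperfect proxies with several domains. Each gives sufficient conditions for fixed graphs.

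**Causality for domain shift.** Transportability has complete algorithms [8], including for partially observed targets [9]. They require identification in every model compatible with the graph, so they cannot use rank or completeness conditions. Label shift correction and proxy methods [10, 11] rely on these conditions. The two moves in Section 4.2 are modelled on the sum and divide operations of Tian and Pearl [12].

**Latent class models.** Three conditionally independent views identify a finite mixture [13, 14]. There are extensions to Markov chains [15] and to bounded-degree networks [16]. Allman et al. [17] classify binary networks with a hidden common parent and at most four observed nodes. These results concern the parameters of a single population.

## 3 Setup and Preliminaries

Let $G$ be a directed acyclic graph (DAG) on the observed variables $V$. The subgroup $U\in[k]$, $k\ge2$, is an additional root with an arbitrary set of children $D\subseteq V$. Write $\mathrm{pa}(i)$ for the observed parents of $i$, and $F_i=\{i\}\cup\mathrm{pa}(i)$ for its *family*. The set $\mathrm{An}(S)$ consists of $S$ and its observed ancestors. We take $G$, $D$ and $k$ as known.

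**A1.** *Each observed variable takes values in $[0,1]$. Given $U=u$, the joint density is $\prod_i f_i^u(v_i\mid v_{\mathrm{pa}(i)})$. The kernels $f_i^u$ are continuous and positive, and do not depend on $u$ when $i\notin D$.*

**A2.** *Source and target share these kernels. Their subgroup weights $\pi$ and $\rho$ are positive, and the ratios $r_u=\rho_u/\pi_u$ are distinct.*

We observe the source density $p$ of $V$, and the target density $[q]_T$ of a subset $T\subseteq V$. The features are a set $X\subseteq T$, the labels are a set $Y$ disjoint from $X$, and $S=X\cup Y$.

A *rival* is any choice of kernels as in A1 and positive weights that reproduces $p$ and $[q]_T$. We mark its quantities with tildes. The predictor is *identifiable* if every rival has the same $q(Y\mid X)$. Since $X\subseteq T$, this means that every rival has the same $[q]_S$.

**Non-degeneracy.** Even label shift needs a completeness condition. We use one condition for all graphs. For $t\in V$, let the *slice* $\gamma_t(x)$ be the list of all kernels involving $v_t$, evaluated at $v_t=x$. These are the kernels of $t$ and its children, with $k$ entries for a vertex in $D$ and one entry otherwise. Let $\mathcal E_t$ be the affine space of all such lists of continuous real functions in which each entry for a child $j$ integrates to one in $v_j$.

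**A3.** *For every $t$, a continuous polynomial on $\mathcal E_t$ that vanishes at all the slices $\gamma_t(x)$ is identically zero.*

A continuous polynomial is a finite sum of bounded multilinear forms evaluated on the diagonal. Thus A3 lets us *substitute at $t$*: a polynomial identity in the slice that holds for every $v_t$ still holds when the slice is replaced by any element of $\mathcal E_t$. Like ordinary completeness [18], it is generic.

**Lemma 1.** *For every $s\in\{0,1,\dots,\infty\}$, A3 holds on a countable intersection of dense open subsets of the space of positive $C^s$ kernels.*

Rivals need not satisfy A3 or have distinct ratios.

## 4 Identification Under Latent Shift

### 4.1 Blocks and Chains

Order the children of $U$ by
$$i\prec j\quad\Longleftrightarrow\quad F_i\subseteq \mathrm{pa}(j).$$
Join two vertices of $D$ if they are incomparable, and call the connected components *blocks*. The blocks are linearly ordered, each lying entirely below the next. The *width* of a block is the size of its largest set of pairwise incomparable vertices. A block of width one is a single vertex. A block of width two splits uniquely into two *chains*, that is, totally ordered sets. The *core* consists of all blocks up to and including the last one of width at least three. It is empty if there is no such block.

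For a block $B$, let $Z=\bigcap_{i\in B}\mathrm{pa}(i)$. If $|B|\ge2$, call $c\in B$ a *hub* if $F_c\setminus Z$ is a chain inside $B$ and $c$ is a parent of all remaining vertices of $B$. Reversing the edges from $\mathrm{pa}(c)\setminus Z$ to $c$ preserves the model and increases the number of blocks. We repeat this until no hub remains. **From now on $G$ has no hubs**, and A3 refers to this graph. Appendix A.2 verifies these facts.

For $i\in D$ let $f_i=(f_i^u)_u\in\mathbb R^k$. Let $P_B$ be the entrywise product of $\pi$ and all $f_i$ in blocks up to $B$. Let $\omega$ be the same product without the block $B$. If $B$ has width two, let $\alpha,\beta$ be the products over its two chains, in either order, so that $P_B=\omega\circ\alpha\circ\beta$.

**Lemma 2 (What the source determines).** *Assume A1–A3, and consider any model with the same source density.*

*(a) If $B$ has width at least three, then $\tilde P_B=\Sigma P_B$ for a constant permutation matrix $\Sigma$.*

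*(b) If $B$ has width two, there is a continuous invertible matrix function $J(v_Z)$ with*
$$J\mathbf 1=\mathbf 1,\qquad \tilde\beta=J\beta,\qquad J^\top(\tilde\omega\circ\tilde\alpha)=\omega\circ\alpha. \tag{1}$$

To describe what a set $T$ reveals about a block, define its *trace* $T_B$. This consists of the vertices of $\mathrm{An}(B)$ that lie in $T$, or have a directed path to $T$ whose other vertices avoid $D\cup\mathrm{An}(B)$. We say that $T$ *reaches* $B$, or a chain of $B$, if that block or chain intersects $\mathrm{An}(T_B)$. The same definitions apply to $S$. When $U$ affects every variable, $T_B=T\cap\mathrm{An}(B)$.

### 4.2 Single-Vertex Blocks

At a block $\{d\}$, adaptation must come from inverting mechanisms that do not shift. Let
$$K=F_d,\qquad E=\mathrm{An}(d)\setminus K,\qquad N_0=\mathrm{An}(d)\setminus D.$$
Earlier blocks lie in $K$, so $E\subseteq N_0$. For $N\subseteq V\setminus D$, write $f_N=\prod_{j\in N}f_j$.

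In this subsection $S$ and $T$ are arbitrary subsets of $\mathrm{An}(d)$. We maintain a set $N$ of *live* vertices, initially $N_0$, and update $S$ while $T$ stays fixed. Two live vertices are *linked* if their families share a vertex of $E$. A *cluster* $H$ is a connected component of this relation, and $\partial H=K\cap\bigcup_{j\in H}F_j$. There are two moves.

* **Sum.** Delete a live $j\notin T$ that has no live child. If $j\in S$, replace it in $S$ by its parents.
* **Divide.** Delete a cluster $H$, provided every vertex of $H\cap E$ is outside $T$ and has a live child. If $S$ intersects $H\cap E$, replace that part of $S$ by $\partial H$.

A position *fails* if $S$ contains a vertex of $K\setminus T$ that lies in no live family. We say that $T$ *covers* $S$ if no sequence of moves, including the empty one, leads to failure.

**Lemma 3 (Inversion).** *Under A1 and A3, $T$ covers $S$ if and only if every continuous $\delta(v_K)$ with $[\delta f_{N_0}]_T=0$ also has $[\delta f_{N_0}]_S=0$. Covering can be decided in polynomial time.*

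If $\mathrm{An}(d)\subseteq D$, there are no moves, and covering means $S\subseteq T$. For a less trivial example, take $U\to A$, $U\to X$, $A\to X$ and $I\to Y\to X$, with $d=X$. Then $\{I,X\}$ covers $\{Y,X\}$. After adding $A\to Y$ it does not, since summing $Y$ puts $A$ in $S$.

### 4.3 The Criterion

If $S$ reaches no block, it contains no descendant of $U$, and $q(Y\mid X)=p(Y\mid X)$. Otherwise let $B$ be the last block that $S$ reaches.

**Theorem 1 (Complete criterion).** *Under A1–A3, $q(Y\mid X)$ is identifiable if and only if at least one of the following holds.*

* *(i) $B$ lies in the core, and $T$ reaches some block of the core.*
* *(ii) $T$ reaches a block of width two that is later than $B$.*
* *(iii) $B$ has width two, and $T$ reaches every chain of $B$ that $S$ reaches.*
* *(iv) $k=2$, $B$ has width two, $T$ reaches $B$, and some earlier block has width at least two.*
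* *(v) $B$ is a single vertex, and $T_B$ covers $S_B$.*

*These conditions can be checked in polynomial time. If none holds, there are rivals with a different predictor arbitrarily close to the true model in the uniform norm.*

Because these rivals are close to the truth, no further open condition, such as a full-rank or eigenvalue-gap assumption, can restore identification.

**Proof sketch.** Full proofs are in the Appendix. In the core, Lemma 2 recovers the subgroups, and the target only has to supply their weights. At a block of width two, (1) gives
$$\tilde r^\top\tilde P_B-r^\top P_B=\alpha^\top M\beta,\qquad M=\mathrm{diag}(\omega)\big[J^{-1}\mathrm{diag}(\tilde r)J-\mathrm{diag}(r)\big]. \tag{2}$$
A marginal that reaches one chain detects exactly the row sums of $M$. One that reaches the other chain detects the column sums, and one that reaches both detects all of $M$. This gives (ii)–(iv), and Lemma 3 gives (v). For necessity, we perturb the model in a direction that $S$ detects and $T$ does not, and then adjust the later blocks to hide the change.

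### 4.4 Additional Domains

Suppose we know the law of $V$ in $n\ge1$ labelled domains, including the source. Suppose we know the law of $T$ in $m\ge1$ unlabeled domains, including the target. Rivals must now reproduce all these laws. Let $r^e$ be the ratio of the weights in domain $e$ to $\pi$.

**A4.** *All domains share the kernels and have positive weights. Any $k$ or fewer of the $r^e$ are linearly independent, and each $r^e$ other than the source's has distinct entries.*

**Theorem 2.** *Assume A1–A4, and that $S$ reaches some block.*

*(a) If $n=1$, Theorem 1 holds with "$k=2$" replaced by "$k\le m+1$".*

*(b) If $2\le n<k$, enlarge the core to end at the last block of width at least two. Then $q(Y\mid X)$ is identifiable if and only if (i) or (v) holds.*

*(c) If $n\ge k$, then $q(Y\mid X)$ is identifiable if and only if $T$ reaches some block.*

So only the second and the $k$th labelled domain can change what is identifiable.

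## 5 Roles of Concepts and Proxies

Let $G_0$ be the graph of [1]. It consists of $X\to C\to Y$ and a separate vertex $W$, with $U$ a parent of all four.

**Corollary 1.** *Under A1–A3, with $T=\{X\}$, identifiability of $q(Y\mid X)$ is as follows.*

| Graph | Structure | Identifiable? |
|---|---|---|
| Covariate shift, $U\to X\to Y$ | $S_B=T_B=\{X\}$ | Yes, by (v) |
| Label shift, $U\to Y\to X$ | $S_B=T_B=\{Y\}$ | Yes, by (v) |
| $G_0$, with or without $U\to C$ | width three | Yes, by (i) |
| $G_0$ without $C$, so that $X\to Y$ | chains $\{X,Y\}$, $\{W\}$ | Yes, by (iii) |
| $G_0$ without $W$ | hub $C$; then chains $\{X\}$, $\{Y\}$ | **No** |
| $G_0$ plus $X\to Y$ | chains $\{X,C,Y\}$, $\{W\}$ | Yes, by (iii) |
| $G_0$ plus one of $X\to W$, $W\to X$, $C\to W$, $W\to C$, $Y\to W$ | width three | Yes, by (i) |
| $G_0$ plus $W\to Y$ | chains $\{X,C\}$, $\{W,Y\}$ | **No** |

*Both negative answers persist for $T=\{X,C\}$. The last becomes positive for $T=\{X,W\}$.*

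*Proof.* Apply Theorem 1 to the listed structure. In the width-three rows, $\{C,Y,W\}$ is pairwise incomparable, with three exceptions. For $W\to X$ use $\{X,C,Y\}$. For $W\to C$, or without $U\to C$, use $\{X,Y,W\}$. ∎

**Are both auxiliary variables needed?** Only the proxy is. In this case there is a short bridge-function formula in the style of [11]. Suppose $W$ is independent of $(X,Y)$ given $U$, and both $\{p(w\mid u)\}_u$ and $\{p(x\mid u)\}_u$ are linearly independent. Some $h$ satisfies $\mathbb E[h(W)\mid U=u]=r_u$ for all $u$, and such functions are exactly the solutions of $q(x)=\int h(w)p(x,w)\,dw$. Any solution gives
$$q(y\mid x)\propto\int h(w)\,p(x,y,w)\,dw .$$
This argument also applies to discrete variables.

**Which edges are harmless?** It was suspected in [1] that any edge between $W$ and another observed variable prevents recovery of $p(W\mid U)$. Five of these six edges leave the whole model identifiable. Binary analogues of such recovery appear in [17]. The sixth edge, $W\to Y$, is permitted when identifying the effect of $C$ on $Y$ [11], yet it is the only one that prevents adaptation. For that graph, the requirement in [5] that $W$ be observed in the target cannot be dropped.

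## 6 Estimation with Latent Variable Models

The criterion also tells us when fitting a structured latent variable model, as proposed in [1], can succeed. The model should be fitted to both samples, since the target can resolve ambiguities left by the source.

**Corollary 2.** *Assume A1–A3. Over a uniformly compact class of models as in A1 with positive weights, containing the truth, maximize the sum of the average source and target log-likelihoods. If the criterion holds, the fitted predictor converges uniformly to $q(Y\mid X)$, almost surely, as both i.i.d. samples grow. If it fails, no estimator is consistent throughout a neighborhood of the truth.*

*Proof.* This is Wald's argument [19]. The log-densities form uniformly compact classes, so their averages converge uniformly. Every limit point of the maximizers has zero Kullback–Leibler divergence from both observed laws, and hence is a rival. Both claims follow from Theorem 1. ∎

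## 7 Discussion

For generic continuous models, the graph and the pattern of observation decide whether adaptation to a latent subgroup shift is possible. With one source and one target, the number of subgroups matters only through the binary exception (iv). The criterion can therefore be used to choose what to measure before data are collected.

**Limitations and future work.** We assume a known graph, a known finite number of subgroups, and no other hidden confounder. For discrete observations, the answer also depends on the alphabet sizes. Genericity is topological, and special parametric families can violate A3. Some positive cases invert integral operators and may be badly conditioned. We prove no convergence rates, and classifying the graphs that admit fast rates remains open.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1, and two consequences of A3

Fix $t$, a degree $\nu$, a number $\varepsilon>0$, and $e\in\mathcal E_t$ with polynomial entries. Norm the polynomials $\Pi$ of degree at most $\nu$ on the ambient Banach space by their supremum on its unit ball. Let $\mathcal O$ be the set of kernel families for which some finitely many $x_l\in[0,1]$ and $a_l\in\mathbb R$ satisfy
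$$\sup_{\|\Pi\|\le1}\Big|\Pi(e)-\sum_l a_l\Pi(\gamma_t(x_l))\Big|<\varepsilon .$$
These $\Pi$ are uniformly Lipschitz on bounded sets, so $\mathcal O$ is open.

To see that $\mathcal O$ is dense, start from polynomial kernels, which are dense. Then $e$ and all slices lie in a finite-dimensional affine space $\mathcal A\subset\mathcal E_t$ with polynomial entries. Choose points $e_l\in\mathcal A$ whose evaluations form a basis of the dual of the polynomials of degree at most $\nu$ on $\mathcal A$. Choose distinct $x_l$, and polynomials $\phi_l$ with $\phi_l(x_{l'})=1\{l=l'\}$ and $\int\phi_l=0$. Replace the slices by
$$\gamma_t(x)+\lambda\sum_l\phi_l(x)\big(e_l-\gamma_t(x_l)\big).$$
All normalizations are preserved, and so is positivity for small $\lambda$. The interpolation determinant of the new slices at the $x_l$ is a polynomial in $\lambda$ that is nonzero at $\lambda=1$. It is therefore nonzero for arbitrarily small $\lambda$. For such $\lambda$, evaluation at $e$ is an exact linear combination of evaluations at slices.

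Intersect the sets $\mathcal O$ over all $t$ and $\nu$, rational $\varepsilon$, and a countable dense set of $e$. A3 holds on the intersection. ∎

We use two consequences of A3 repeatedly.

**Spanning.** *If an entrywise product of vectors $f_i$, $i\in D$, involves $v_t$, then its values span $\mathbb R^k$ as $v_t$ alone varies.* Given a linear relation, substitute at $t$ so that one factor becomes a coordinate vector at the point considered. This is allowed because normalization does not restrict the values at finitely many points.

**Peeling.** *Let $s\in S$, and let $g_u$ be continuous functions not depending on $v_s$. Then*
$$\Big[\sum_u f_s^u g_u\Big]_S=0\quad\Longleftrightarrow\quad [g_u]_{(S\setminus s)\cup\mathrm{pa}(s)}=0\ \text{ for every }u .$$
*For $s\notin D$ the sum has one term.* The reverse implication is integration. For the forward one, substitute arbitrary functions of $v_{\mathrm{pa}(s)}$ for the $f_s^u$.

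### A.2 Blocks, hubs and chains

Let $i\prec j$ lie in different blocks, and let $j'$ be incomparable with $j$. Then $i\prec j'$, because $j'\prec i$ would give $j'\prec j$. With the symmetric argument, this orders the blocks linearly. In particular, $Z$ contains the families of all earlier blocks. An order of width two is a union of two chains [20]. The partition is unique because the incomparability graph of a block is connected.

If $c$ is a hub, the product of the kernels of $F_c\setminus Z$ is an arbitrary positive continuous conditional density given $v_Z$ and $u$. We may refactor it with $c$ first, which is a sequence of covered edge reversals [21]. Afterwards $c$ lies below every other vertex of $B$. Relations with other blocks are unchanged, so the number of blocks increases.

The next fact is a signed version of Kuhn's theorem on perfect recall [22].

**Mixing.** *Let $\alpha$ be the product of the kernel vectors of a chain $a_1\prec\dots\prec a_l$. Let $J$ be a continuous matrix function of their common parents, close to the identity, with $J\mathbf 1=\mathbf 1$. Then $J\alpha$ is again such a product, with nearby kernels.*

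Indeed, let $\alpha_i$ be the product of the first $i$ kernel vectors, with $\alpha_0=\mathbf 1$. The entrywise ratio $J\alpha_i/J\alpha_{i-1}$ is positive and integrates to one in $v_{a_i}$. It depends only on $F_{a_i}$, by the chain property. The ratios multiply to $J\alpha$.

This gives a converse to Lemma 2(b). Suppose $\tilde\omega$ comes from nearby kernels on earlier blocks, and $J(v_Z)$ is near the identity with
$$J\mathbf 1=\mathbf 1,\qquad J^\top\tilde\omega=\omega. \tag{3}$$
Put $J'=\mathrm{diag}(\tilde\omega)^{-1}J^{-\top}\mathrm{diag}(\omega)$, so that $J'\mathbf 1=\mathbf 1$. Then $\tilde\alpha=J'\alpha$ and $\tilde\beta=J\beta$ define kernels that satisfy (1), and $\mathbf 1^\top\tilde P_B=\mathbf 1^\top P_B$.

Relation (1) is also symmetric in the chains. It implies (3) by integration, and then holds with $\alpha,\beta$ exchanged and $J'$ in place of $J$.

### A.3 Proof of Lemma 2

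For $j\notin D$, the kernel $f_j$ is a conditional density of $p$, so both models share it. Divide $p$ by these kernels.

Number the vertices of $B$ topologically as $1,2,\dots$. Freeze $v_Z$, and omit $Z$ from families and parent sets. Put
$$O_i=F_1\cup\dots\cup F_i,\qquad P^i=\omega\circ f_1\circ\dots\circ f_i .$$
Integrating out later vertices of $D$ in reverse order gives $\mathbf 1^\top\tilde P^i=\mathbf 1^\top P^i$. Since $B$ is a block, for each $1\le i<|B|$ some $j>i$ has $O_i\not\subseteq\mathrm{pa}(j)$.

**Step 1: a missing edge gives a matrix.** Suppose $t\in O_{j-1}\setminus\mathrm{pa}(j)$. Vary $v_t$ in $f_j^\top P^{j-1}=\tilde f_j^\top\tilde P^{j-1}$. By spanning, each $f_j^u$, as a function of $v_j$, lies in the span of the $k$ entries of $\tilde f_j$. The $f_j^u$ are linearly independent, again by spanning. Hence $\tilde f_j=J_jf_j$ for a unique invertible $J_j(v_{\mathrm{pa}(j)})$. It is continuous by the Gram matrix formula, and integration gives $J_j\mathbf 1=\mathbf 1$. Substituting back,
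$$\tilde P^{j-1}=\Gamma P^{j-1},\qquad \Gamma=J_j^{-\top}.$$
For $i<j$ and $R=\{i+1,\dots,j-1\}$, integration gives
$$\tilde P^i_\ell=\sum_u P^i_u\int\Gamma_{\ell u}\prod_{h\in R}f_h^u\,dv_R . \tag{4}$$

**Step 2: two comparisons.** Suppose $t\in O_i$ is a parent of every $h\in R$, but not of $j$. Then $\Gamma$ does not depend on $v_t$. By substituting at $t$, we can make the kernels of $R$ approach point masses at any chosen $v_R$. This turns the right side of (4) into $(\Gamma P^i)_\ell$.

*(a) If $\tilde P^i=\Gamma'P^i$, where $\Gamma'$ depends only on $O_i\setminus t$, then $\Gamma=\Gamma'$.*

The substitution gives $(\Gamma-\Gamma')P^i=0$ for all $v_t$, and spanning applies.

*(b) Let $a,b\in O_i\setminus t$. Suppose that among $F_1,\dots,F_i$, one contains $\{a,t\}$, one contains $\{b,t\}$, and none contains $\{a,b\}$. Then $\Gamma$ is a constant permutation matrix.*

Take distinct values $a_1,a_2$ of $v_a$ and $b_1,b_2$ of $v_b$. The resulting $2\times2$ table of $\tilde P^i_\ell$ has determinant zero. By (4) this is a polynomial identity in the slice at $t$. Substitute point masses for $R$. Given $u\ne u'$, also substitute the kernel vector involving $a,t$ so that it equals the $u$th coordinate vector at $a_1$ and the $u'$th at $a_2$. Do the same for $b$. The table becomes diagonal, and
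$$\Gamma_{\ell u}(a_1,b_1)\,\Gamma_{\ell u'}(a_2,b_2)=0 .$$
Letting $(a_2,b_2)\to(a_1,b_1)$ shows that each row of $\Gamma$ has at most one nonzero entry. As $\Gamma$ is invertible with unit column sums, it is a permutation matrix. It is constant by continuity.

**Step 3: propagation.** Call $i\ge1$ *pinned* if $\tilde P^i=\Sigma P^i$ for a constant permutation matrix. If $J_j$ is a constant permutation, then $j$ is pinned. If $i<|B|$ is pinned, take the first $j>i$ with $O_i\not\subseteq\mathrm{pa}(j)$. Step 2(a) pins $j$. So one pinned vertex pins the whole block.

Assume from now on that no vertex is pinned. We show that $B$ is a union of two chains satisfying (1).

**Step 4: the first missing edge.** Let $j$ be the first vertex with $O_{j-1}\not\subseteq\mathrm{pa}(j)$. Then $1\prec\dots\prec j-1$. We claim that $\Gamma=J_j^{-\top}$ is constant.

Call a vertex *shared* if it lies in $F_{j-1}\cap\mathrm{pa}(j)$. A shared $t$ is a parent of every vertex after $j$. Otherwise Step 2(b) would pin the first such vertex that misses $t$, taking $i=b=j$ and $a\in F_{j-1}\setminus\mathrm{pa}(j)$.

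*Case 1: vertex $1$ has a parent $t$.* No parent of $1$ is shared, since it would then belong to $Z$. Use (4) with $i=0$, and substitute at $t$ point masses at a separate location $y^u$ for each subgroup. This gives $\tilde\omega_\ell=\sum_u\omega_u\Gamma_{\ell u}(y^u)$ for all choices of the $y^u$. So $\Gamma$ does not depend on $v_1,\dots,v_{j-1}$, and hence depends on no variable in $F_1$. Now (4) gives $\tilde P^1=\Gamma P^1$, and spanning makes $\Gamma$ constant.

*Case 2: $F_1=\{1\}$.* Let $i<j$ be maximal with $F_i=\{1,\dots,i\}$. None of $1,\dots,i$ is shared, since it would be a hub. Thus $\Gamma$ does not depend on these variables. If $i=j-1$, spanning makes $\Gamma$ constant.

Otherwise some $z\notin B$ is a parent of all of $R=\{i+1,\dots,j-1\}$. Take two assignments $x,x'$ of the variables outside $F_i$, with $x_z\neq x'_z$. The left side of (4) is the same for both. Equate the right sides, and substitute at vertex $1$ kernels that concentrate at $x_R$ when $v_z=x_z$, and at $x'_R$ when $v_z=x'_z$. This gives $\Gamma(x)P^i=\Gamma(x')P^i$. By spanning and continuity, $\Gamma$ is constant.

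So the following statement holds for $i=j$, with chains $\{1,\dots,j-1\}$ and $\{j\}$.

> $(\ast)$ The set $\{1,\dots,i\}$ splits into two chains with incomparable last elements, and their products satisfy (1) with constant $J$.

**Step 5: induction.** Assume $(\ast)$ for some $i<|B|$. Let $j>i$ be the first vertex with $O_i\not\subseteq\mathrm{pa}(j)$, and let $R=\{i+1,\dots,j-1\}$. Let $F,F'$ be the families of the last elements of the chains of $\alpha,\beta$. Then $O_i=F\cup F'$.

If $j$ misses some $t\in F\cap F'$, Step 2(b) pins $j$, with $a\in F\setminus F'$ and $b\in F'\setminus F$. By symmetry we may therefore assume that $j$ misses some $t\in F\setminus F'$. By (1),
$$\tilde P^i=\mathrm{diag}(\tilde\beta)\,J^{-\top}\mathrm{diag}(\beta)^{-1}P^i .$$
This matrix does not depend on $v_t$, so Step 2(a) gives
$$J_j=\mathrm{diag}(\tilde\beta)^{-1}J\,\mathrm{diag}(\beta). \tag{5}$$

The matrix $J$ is not a permutation, since $i$ is not pinned. So one of its rows has nonzero entries in two columns $u,u'$. By (5), $\beta_u/\beta_{u'}$ depends only on $v_{\mathrm{pa}(j)}$. By spanning it depends on every variable of $F'$. Hence $F'\subseteq\mathrm{pa}(j)$, and $j$ extends the chain of $\beta$.

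Next, $R$ is a chain. Otherwise some $b\in R$ misses a vertex $a$ in the family of an earlier member of $R$. Since $t$ is a parent of all of $R$, Step 2(b), with $b$ in place of $i$, would pin $j$. So $R$ extends the chain of $\alpha$.

By (5), $\tilde\beta\circ\tilde f_j=J(\beta\circ f_j)$. The identity $J_j^\top\tilde P^{j-1}=P^{j-1}$ becomes the last equation of (1) for the extended chain of $\alpha$. The new last elements are incomparable, as witnessed by $t$ and $j$. This proves $(\ast)$ for $j$, and so for the whole block.

**Step 6: unfreezing.** If the width is at least three, $(\ast)$ is impossible for the whole block. So the block is pinned for every $v_Z$. If the width is two, its partition into chains is unique, and a pinned block satisfies (1) with $J=\Sigma$. In both cases the matrix maps the kernel vector of a fixed vertex to its counterpart. It is therefore continuous in $v_Z$, as in Step 1. A continuous permutation matrix is constant. ∎

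### A.4 Proof of Lemma 3

Throughout the moves, every vertex of $E$ in a live family is itself live. Write $\nabla_i$ for the difference between two arbitrary values of $v_i$, and $\nabla_I=\prod_{i\in I}\nabla_i$. If $\nabla_Ig=0$, then $g$ is a sum over $i\in I$ of continuous functions not depending on $v_i$. To see this, fix the second values and expand. For $I=\emptyset$ it means $g=0$.

**Lemma 4.** *Let $N\subseteq N_0$, and suppose every cluster of $N$ contains a vertex of $T\cap E$. Let $I$ be the set of members of $N\setminus T$ with no child in $N$, and let $O=T\cup\bigcup_{j\in N}F_j$. Suppose*
$$\Big[\delta f_N+\sum_l\delta_l f_{N_l}\Big]_T=0,$$
*where $\delta$ and the finitely many $\delta_l$ are continuous functions of $v_K$, and no $N_l\subseteq N_0$ contains $N$. Then $\nabla_I[\delta]_O=0$.*

*Proof.* We remove the factors of $N$ one at a time. For $L\subseteq N$, define $I_L,O_L$ as $I,O$ were defined from $N$. Let $g_L$ be the sum of the terms that contain every factor of $L$, with those factors deleted. We maintain the identity $\nabla_{I_L}[g_L]_{O_L}=0$, which holds for $L=\emptyset$.

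If $L\ne N$, the cluster assumption gives $j\in N\setminus L$ whose family contains some $t\in O_L\cap E$. The variable $v_t$ enters only through kernels. If $t\in I_L$, hold its second value fixed. Substitute at $t$, adding a test function to the entry for $j$, and subtract the original identity. Only terms containing $f_j$, at the first value of $v_t$, survive.

Take the test function to be a product of univariate functions on $F_j\setminus t$. Its factors for the parents of $j$ are arbitrary. They add those parents to $O_L$ and remove any differences in them. If $j\ne t$, the factor for $v_j$ must have mean zero. When $j\notin O_L$, this adds $j$ to $O_L$ together with $\nabla_j$. When $j\in O_L$, the variable $v_j$ has a single fixed value, and the constraint costs nothing. The result is the identity for $L\cup\{j\}$. Finally, $g_N=\delta$. ∎

For a cluster $H$, let $w_H(v_{\partial H})>0$ be the integral of $f_H$ over $H\cap E$. Call $\delta$ *null* at a position if $[\delta f_N]_T=[\delta f_N]_S=0$. Integration gives two facts.

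* If $\delta$ does not depend on $v_j$, summing $j$ preserves its $T$-marginal. If it is null afterwards, it was null before.
* Dividing $H$ and replacing $\delta$ by $\delta w_H$ preserves the $T$-marginal. If $\delta w_H$ is null afterwards, $\delta$ was null before.

**Covering is sufficient.** We prove the following claim by induction on $|N|$. The case $I=\emptyset$ is the required implication. All functions in the claim are continuous and depend only on variables of $K$ that have not been summed.

> Suppose no failure can be reached from $(N,S)$. Let $I\subseteq K$ be a set of vertices that can be summed. Suppose $[\delta f_N]_T$ is a finite sum of terms $[\delta_lf_{N_l}]_T$, where no $N_l$ contains $I$ and the $\delta_l$ may depend on all of $K$. Then $\delta=\delta^\circ+\sum_{i\in I}\eta_i$, with $\delta^\circ$ null and $\eta_i$ not depending on $v_i$.

*Case 1: a vertex of $E$ can be summed.* Sum it and apply induction.

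*Case 2: otherwise, some cluster $H$ avoids $T\cap E$.* Then $H$ can be divided. If $H\cap I=\emptyset$, apply induction to $\delta w_H$. Divide the result by $w_H$, which does not depend on $v_I$.

If instead $i\in H\cap I$, then after the move $i$ lies in no live family. It is outside $T$, and outside $S$ because there is no failure. Put $\eta_i=\int\delta w_H\,dv_i\big/\int w_H\,dv_i$. Then $(\delta-\eta_i)w_H$ has mean zero in $v_i$, so $\delta-\eta_i$ is null.

*Case 3: neither applies.* Let $I'\supseteq I$ be the set of all vertices that can be summed, and define $O$ as in Lemma 4. There is no failure, so $S\subseteq O$, and $\delta-[\delta]_O$ is null. Lemma 4 now writes $\delta$ as a null function plus $\sum_{i\in I'}\eta_i$.

If $j\in I'\setminus I$, then
$$[\eta_jf_{N\setminus j}]_T=\sum_l[\delta_lf_{N_l}]_T-\sum_{i\in I'\setminus j}[\eta_if_{N\setminus i}]_T .$$
No index set on the right contains $I'\setminus j$. Sum $j$, and apply induction to $\eta_j$ with the set $I'\setminus j$. This absorbs $\eta_j$ into the other summands. Repeat until $I'=I$. The claim follows, with Case 3 also covering $N=\emptyset$.

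**Covering is necessary.** Fix a sequence of moves that fails at a vertex $z$. Let $\Phi$ be the set of polynomials in the never-summed variables of $K$ that have mean zero in $v_z$. At each position, let $w$ be the product of the $w_H$ for clusters still to be divided. For $\phi\in\Phi$, the marginal $[(\phi/w)f_N]_T$ is the same at all positions. It is zero at the last one.

Suppose $[(\phi/w)f_N]_S=0$ for all $\phi\in\Phi$ at the first position. We show that each move preserves this property. For Sum, use peeling or integration. For Divide with $S\cap H\cap E=\emptyset$, use integration.

For any other Divide, mark the new position with primes, and put $g_\phi=[(\phi/w')f_{N'}]_{S'}$. Then $[(g_\phi/w_H)f_H]_S=0$. Freeze the variables of $S'\setminus\partial H$, and apply Lemma 4 to $H$ with $S$ in the role of $T$. This gives $\nabla_I(g_\phi/w_H)=0$. Here $I\subseteq H\cap K$, because every vertex of $H\cap E$ has a child in $H$.

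For $i\in I\setminus z$, multiplying $\phi$ by a polynomial in $v_i$ keeps it in $\Phi$ and multiplies $g_\phi$ by that polynomial. So $\nabla_i$ can be removed. If $z\in I$, then $g_\phi/w_H$ would be constant in $v_z$. This is false for $\phi=v_z-\frac12$, where it changes sign. Hence $z\notin I$ and $g_\phi=0$, as required.

At the last position $z\in S$, and $\phi=v_z-\frac12$ contradicts the property. So at the first position some $\delta=\phi/w$ has zero $T$-marginal and nonzero $S$-marginal.

**Polynomial time.** Call the members of $S$ *marks*. The legal moves do not depend on the marks, and each mark evolves separately. For each $z\in K\setminus T$, fix one maximal sequence of moves $\tau_z$ that never sums $z$. Call $y$ *good* if no $\tau_z$ fails from the single mark $y$. This can be tested in polynomial time. We show that $T$ covers $S$ whenever all marks are good. The converse is immediate.

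Call a subset of $N_0$ *$z$-stable* if each of its clusters meets $T\cap E$, and each member outside $T\cup\{z\}$ has a child in it. Call it *stable* if no exception for $z$ is needed. A $z$-stable set survives every sequence that does not sum $z$, and a stable set survives every sequence. The sequence $\tau_z$ ends at a $z$-stable set $N^z$. Let $T^+$ consist of $T$ and the families of all members of stable sets. Vertices of $T^+$ are never summed.

Suppose some sequence fails at $z$. It has not summed $z$, so $N^z$ is still live. Thus $z$ lies in no family of $N^z$, and $z$ is not good. It therefore suffices to show that moves turn good marks into good marks. We use one observation.

$(\dagger)$ If some sequence deletes $z\in K\setminus T^+$ by Divide, then $z\notin N^z$. So $N^z$ is stable, and $z$ lies in none of its families. Hence $\tau_z$ deletes $z$, and it fails if $z$ is ever marked.

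*Sum.* Let a good $y$ be summed in some sequence, so that $y\notin T^+$. Run any $\tau_z$ with a mark at a parent $x$ of $y$. While $y$ is live, this mark stays in place and causes no failure. By $(\dagger)$, $y$ can be deleted only by Sum, or by Divide with $y\in E$. After either move, the marks arising from $x$ are among those arising from $y$. So $x$ is good.

*Divide.* Let $H$ be divided in some sequence, and let $y\in H\cap E$ be good. Every member of $H$ has a directed path in $H$, through $E$, to $H\cap K$.

Suppose $H\cap K\not\subseteq T^+$. Walk along links from $y$ until first meeting a member with such a path to some $z\notin T^+$. Take the walk, this path, and paths from the earlier members of the walk to $T^+$. They form a connected set under links, in which every member outside $T^+\cup\{z\}$ has a child. So the first move of $\tau_z$ that deletes any of them is a Divide that deletes them all. By $(\dagger)$ this move occurs, marks $z$, and leads to failure. This contradicts the goodness of $y$.

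Hence $H\cap K\subseteq T^+$. Every $\tau_z$ then keeps $H$, or deletes it in a single Divide. Until then, marks on $\partial H$ stay in place and cause no failure. Afterwards they are among the marks arising from $y$. So they are good. ∎

### A.5 What a target marginal reveals

For a model with the correct source density, put
$$\delta_B=\tilde r^\top\tilde P_B-r^\top P_B,\qquad \Delta_B=\delta_B\,f_{\mathrm{An}(B)\setminus D}=[\tilde q-q]_{\mathrm{An}(B)} .$$
If $\delta_B=0$, integration gives $\delta_{B'}=0$ for every earlier block $B'$.

**Lemma 5.** *Let $T\subseteq V$ be any set and $B$ any block.*

*(a) If $[\tilde q-q]_T=0$, then $[\Delta_B]_{T_B}=0$. The converse holds if $B$ is the last block reached by $T$.*

*(b) If $T$ has an ancestor in $D$, the densities $p(v_T\mid U=u)$ are linearly independent.*

*(c) Let $B$ have width two and be reached by $T$. Then $[\Delta_B]_{T_B}=0$ is equivalent to $M\mathbf 1\equiv0$ if only the chain of $\alpha$ is reached, to $M^\top\mathbf 1\equiv0$ if only the chain of $\beta$ is reached, and to $M\equiv0$ if both are.*

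*(d) If $B$ has width at least two and $\delta_B=0$, then $\tilde P_B=\Sigma P_B$ and $\tilde r=\Sigma r$ for a constant permutation matrix $\Sigma$.*

*Proof.* (a) Visit the vertices outside $\mathrm{An}(B)$ in reverse topological order, starting with the set $T$. When the vertex lies in the current set, integrate it out if it is in $D$, and peel it otherwise. The final set is $T_B$. The last vertex of $D$ on any directed path to $T$ lies in a block reached by $T$. So if $B$ is the last block reached, no ancestor of $T$ lies in a later block. Then every step is a peeling, and hence an equivalence.

(b) In a linear relation, peel the vertices of $\mathrm{An}(T)$ in reverse order until a vertex of $D$ has been peeled. Each coefficient then multiplies a positive function that must vanish with it, so the coefficient is zero.

(c) Use (2), and integrate out the vertices outside $\mathrm{An}(T_B)$. None lies in $Z$, and a chain that is not reached integrates to $\mathbf 1$. This proves that the stated conditions suffice.

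Conversely, peel the vertices of $\mathrm{An}(T_B)\setminus\mathrm{An}(Z)$ in reverse order. Each belongs to the current set when its turn comes, and $M$ depends on none of them. Peeling a vertex of a chain selects the corresponding index of $M$. The final set contains $Z$. What remains is an entry, row sum or column sum of $M(v_Z)$, times a positive function.

(d) For width at least three, use Lemma 2(a) and spanning. For width two, (c) with $T=\mathrm{An}(B)$ gives $M=0$. That is, $J_{\ell u}(\tilde r_\ell-r_u)=0$ for all $\ell,u$. The $r_u$ are distinct, so each row of $J$ has one nonzero entry. Thus $J$ is a constant permutation matrix, and (1) gives the claim. ∎

### A.6 Proof of Theorems 1 and 2

Theorem 1 is the case $n=m=1$. Superscripts $e$ denote domains, and $r$ without a superscript belongs to the target. Hubs, blocks, widths up to three, and traces are computable in polynomial time. Lemma 3 handles covering.

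**The case $n\ge k$.** Suppose $T$ reaches a block. By Lemma 5(b) and A4, the $T$-marginals of $k$ labelled domains are linearly independent. So in every rival, the weights of these domains form a basis. The coordinates of the target weights in this basis are determined by $[q]_T$. The same coordinates express $\tilde q$ as a combination of the labelled densities, so $\tilde q=q$.

If $T$ reaches no block, changing $\rho$ preserves all the data. It changes $[q]_S$ by Lemma 5(b).

Assume $n<k$ from now on.

**Sufficiency.** Fix a rival. By Lemma 5(a), we must show $[\Delta_B]_{S_B}=0$. On the core, $\tilde P=\Sigma P$ by Lemma 2(a). For $n\ge2$ this holds on the enlarged core, by Lemma 5(d) applied to a second labelled domain.

*(i)* Apply Lemma 5(a) and (b) to the trace of $T$ at a core block that it reaches. This gives $\tilde r=\Sigma r$, so $\delta_B=0$.

*(ii)* At the later block, Lemma 5(c) gives $\mathbf 1^\top M\mathbf 1=0$. This is $\delta$ for the block preceding it. So $\delta_B=0$.

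*(iii)* This is Lemma 5(c), applied to $T$ and to $S$.

*(iv)* Name the chains so that $T$ reaches that of $\alpha$. Then $M^e\mathbf 1=0$, that is, $\tilde r^e=Jr^e$, in every domain. As in (ii), $\delta^e$ vanishes at earlier blocks. Lemma 5(d) at the earlier block gives $\tilde r^e=\Sigma r^e$, with the same $\Sigma$ for all $e$. Since $k\le m+1$, the $r^e$ span $\mathbb R^k$. So $J=\Sigma$ and $M=0$.

*(v)* Here $\delta_B$ is a continuous function of $v_K$, and Lemma 3 applies.

**Extending a perturbation.** Suppose we have slightly changed the weights, and the kernels of $D$ up to a block $B_0$, so that:

* $\tilde r^e=J_0r^e$ in all domains, for one constant matrix $J_0$ near the identity;
* $\delta^e_{B_0}=0$ in labelled domains, and $[\Delta^e_{B_0}]_{T_{B_0}}=0$ in unlabeled domains.

Suppose also that each later block is a single vertex or, when $n=1$, a block of width two not reached by $T$. We extend the change to a nearby rival by preserving these properties at the next block $B_1$.

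If $B_1=\{d\}$, define $\tilde P_{B_1}$ by
$$J_0^\top\tilde P_{B_1}=P_{B_1}+J_0^\top\tilde P_{B_0}-P_{B_0}.$$
It is positive, depends only on $F_d$, and integrates over $v_d$ to $\tilde P_{B_0}$. So $\tilde f_d=\tilde P_{B_1}/\tilde P_{B_0}$ is a valid kernel vector, and $\delta^e_{B_1}=\delta^e_{B_0}$ for all $e$.

If $B_1$ has width two, take $J=I+\mathbf 1(\omega-\tilde\omega)^\top/(\mathbf 1^\top\tilde\omega)$. This satisfies (3), because $\mathbf 1^\top\tilde\omega=\mathbf 1^\top\omega$. So the source density is preserved. The new kernels integrate out of the $T_{B_1}$-marginal, since $T$ does not reach $B_1$.

In both cases, $[\Delta^e_{B_1}]_{T_{B_1}}$ is obtained from $[\Delta^e_{B_0}]_{T_{B_0}}$ by integrating against kernels outside $D$. This uses $(T_{B_1})_{B_0}=T_{B_0}$. It therefore vanishes. After the last block only vertices outside $D$ remain, and the same argument shows that we have a rival.

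**Necessity.** Suppose the criterion fails. In each case below, the later blocks meet the hypothesis of the extension, by the definition of the core and the failure of (ii). It remains to give a perturbation that changes $[q]_S$. Let $\varepsilon>0$ be small. By A4, there is a vector $y_0$ orthogonal to all labelled $r^e$, with $y_0^\top r\ne0$.

*Case 1: $B$ lies in the core.* Let $B_0$ be the last core block. Since $T$ reaches no core block, $T_{B_0}$ has no ancestor in $D$. Keep $\pi$ and the kernels. Take $J_0=I+\varepsilon xy_0^\top$, with $x\neq0$ and $\pi^\top x=0$. All weights remain normalized, and the labelled ones are unchanged. The target weights change, so $[q]_S$ changes by Lemma 5(b).

In the remaining cases, $B$ is outside the core and $B_0=B$.

*Case 2: $B=\{d\}$.* We need $\delta(v_K)$ with mean zero in $v_d$, such that $\delta f_{N_0}$ has zero $T_B$-marginal and nonzero $S_B$-marginal. Note that $d\in S_B$. If $d\notin T_B$, take $\delta=v_d-\frac12$. Otherwise take the function given by Lemma 3, freeze $v_d$ at a value where its $S_B$-marginal is nonzero, and multiply by $v_d-\frac12$.

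Now set $\tilde P_B=P_B+\varepsilon\delta y_0$ and $J_0=I$. This changes only $f_d$, and gives $\delta_B^e=\varepsilon(y_0^\top r^e)\delta$, as required.

If $B$ has width two, then $n=1$. As (iii) fails, we can name the chains so that $S$ reaches that of $\beta$ and $T$ does not. By Lemma 5(c), we need $M^\top\mathbf 1\not\equiv0$. If $T$ reaches $B$, we also need $M^e\mathbf 1\equiv0$ in every domain.

*Case 3: $T$ does not reach $B$, or $k>m+1$.* Keep the weights and the earlier kernels. Choose $y\neq0$ orthogonal to $\mathbf 1$, and to every $r^e$ if $k>m+1$. Put
$$J=I+\varepsilon xy^\top,\qquad x=r-\frac{\omega^\top r}{\omega^\top\mathbf 1}\mathbf 1 .$$
Then (3) holds with $\tilde\omega=\omega$. If $k>m+1$, then $Jr^e=r^e$, so $M^e\mathbf 1=0$. Moreover,
$$M^\top\mathbf 1=\varepsilon\big((\omega\circ r)^\top x\big)\,y\ne0,$$
because the scalar is a positive multiple of the variance of $r$ under $\omega$.

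*Case 4: $T$ reaches $B$ and $k\le m+1$.* As (iv) fails, the earlier blocks form one chain, possibly empty. Fix a point, and let $\mu=\omega/(\mathbf 1^\top\omega)$ at that point. Put
$$J=J_0=(1-\varepsilon)I+\varepsilon\mathbf 1\mu^\top,\qquad \tilde\omega=J^{-\top}\omega,\qquad \tilde r^e=Jr^e .$$
By mixing, $\tilde\omega$ comes from valid kernels with weights $\tilde\pi=J^{-\top}\pi$. The weights $\tilde\pi\circ\tilde r^e$ sum to one, (3) holds, and $M^e\mathbf 1=0$. At the chosen point $J^\top\omega=\omega$, and so
$$M^\top\mathbf 1=J^\top(\omega\circ Jr)-\omega\circ r=(2\varepsilon-\varepsilon^2)\,\omega\circ\big((\mu^\top r)\mathbf 1-r\big)\neq0 .$$

In every case we obtain a rival with a different $q(Y\mid X)$, and it tends to the true model as $\varepsilon\to0$. ∎
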